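# On the Sparsity and Adaptivity of Fitted Matérn Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what maximum likelihood does with an additive mixture of Matérn kernels when no component has the smoothness of the data. With fixed parameters, such a mixture is known to be governed by its least smooth component. We show that a fitted mixture behaves differently. For noisy observations in any dimension, with scale parameters in a compact interval, exactly two components survive: those whose smoothness values lie immediately below and above the truth. Every other fitted weight is exactly zero in large samples. The weight of the rougher survivor decays at a rate that determines the true smoothness, and the average posterior variance is of the right order and strictly conservative. With or without the restriction on scales, the mean squared error is asymptotically at most $1+12(\Delta/p)^4$ times the Bayes risk, where $p$ is the dimension and $\Delta$ is the gap between the two smoothness values. A single component loses at least a constant times the square of its smoothness error, when that error is small.

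## 1 Introduction

The Matérn kernel is a standard choice for Gaussian process (GP) regression because one parameter, $\nu$, controls the smoothness of the process (Stein, 1999). In applications $\nu$ is usually fixed at a half-integer. To avoid committing to one value, practitioners add kernels of several kinds and let the likelihood choose their weights (Duvenaud et al., 2013; Verma and Engelhardt, 2020).

Chen, Mu, Li and Li (2023) questioned this practice. They showed that a Matérn mixture has the smoothness of its roughest component and asymptotically the same prediction error. In dimension $p\le3$, with smoothness gaps of at least one, the two Gaussian measures are equivalent, so the weights are not identifiable. Castruccio (2026) has since described the microergodic parameters of such mixtures in every dimension. These results concern a mixture whose parameters stay fixed as the sample grows. However, a mixture is used because the true smoothness is unknown, and its weights are refitted at each sample size. Which components does the likelihood then keep, and what do their weights mean?

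The closest work treats a single kernel with a fitted amplitude. Szabó, van der Vaart and van Zanten (2013) and Sniekers and van der Vaart (2015) showed that the amplitude can compensate for a wrong smoothness over a limited range. Karvonen and Bachoc (arXiv:2110.02810) obtained its growth rate for noiseless data. Stein (1993) studied estimating the smoothness itself. Marginal likelihood is also known to produce zero weights in multiple kernel learning (Tomioka and Suzuki, 2010; Aravkin et al., 2013). To our knowledge, none of this work determines which components of a Matérn mixture are selected. Our findings are as follows.

- Maximum likelihood keeps exactly the two components that bracket the true smoothness.
- Almost all the weight goes to the smoother of the two, and the remainder gives a consistent estimator of the true smoothness.
- A bracketing mixture is asymptotically conservative. A mixture whose components are all too smooth is overconfident.
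- The relative loss in mean squared error is at most of fourth order in the smoothness gap. For a single component it is at least of second order in the smoothness error.

All proofs are in the Appendix.

## 2 Model, kernels and parameter inference

We observe $y_i=f(x_i)+\varepsilon_i$ at sites $x_1,\dots,x_n\in\Omega=[-\frac12,\frac12]^p$. The errors are i.i.d. $N(0,\tau^2)$ and independent of $f$, and the nugget $\tau^2>0$ is known. A kernel has spectral density $S$ if $K(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$.

**Definition 1.** A centered stationary GP has *smoothness* $\nu_0>0$ if its spectral density $S_0$ is bounded and $|\omega|^{2\nu_0+p}S_0(\omega)\to b_0\in(0,\infty)$ as $|\omega|\to\infty$.

We assume that $f$ is such a process. Matérn processes and their finite mixtures are examples.

**Definition 2.** The design is *evenly spread* if there are integers $m_n$ with $m_nn^{-1/(2\nu_0+p)}\to\infty$ such that, when $\Omega$ is divided into $m_n^p$ equal cubes, each contains $(1+o(1))n/m_n^p$ sites, uniformly over the cubes.

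We assume this throughout. It holds for regular grids. It also holds almost surely for i.i.d. uniform sites drawn independently of $f$ and the errors, by Chernoff's bound with $m_n^p\asymp n/\log^2n$.

**Definition 3.** The Matérn correlation $M_{\nu,\alpha}$ has spectral density $C_\nu\alpha^{2\nu}(\alpha^2+|\omega|^2)^{-\nu-p/2}$, where $C_\nu=\Gamma(\nu+p/2)/(\pi^{p/2}\Gamma(\nu))$. Given $0<\nu_1<\dots<\nu_L$, the *Matérn mixture* is
$$K_\theta=\sum_{l=1}^Lv_lM_{\nu_l,\alpha_l},\qquad \theta=(v_l,\alpha_l)_{l\le L},\quad v_l\ge0.$$

Here $v_l$ is the product $w_l\sigma_l^2$ of Chen et al. (2023). We take the weights to be the variance shares $w_l=v_l/\sum_iv_i$. Unless stated otherwise, the scales $\alpha_l$ range over a fixed compact interval $\mathcal A\subset(0,\infty)$.

We identify kernels and functions with their values at the sites and put $\Sigma_\theta=K_\theta+\tau^2I$. A maximum likelihood estimator (MLE) $\hat\theta$ is any minimizer of
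$$\ell(\theta)=\log\det\Sigma_\theta+y^\top\Sigma_\theta^{-1}y.$$
One exists because $\ell$ is continuous and tends to infinity with $\max_lv_l$. The posterior mean, its mean squared error at the sites, and the average posterior variance are
$$\hat f_\theta=K_\theta\Sigma_\theta^{-1}y,\qquad \mathrm{MSE}(\theta)=\frac1n\|\hat f_\theta-f\|^2,\qquad \mathrm V(\theta)=\frac{\tau^2}n\operatorname{tr}(K_\theta\Sigma_\theta^{-1}).$$
We write $\mathrm{MSE}_0$ for the Bayes risk, that is, the expected error of the posterior mean under the true kernel.

## 3 Fitted mixtures: surviving components

In this section, we suppose that $\nu_0<\nu_L$ and that $\nu_0$ is none of $\nu_1,\dots,\nu_L$. Define
$$J=\{j,j+1\}\ \text{ if }\nu_j<\nu_0<\nu_{j+1},\qquad J=\{1\}\ \text{ if }\nu_0<\nu_1.$$

**Theorem 1.** *There is a constant $C$ such that, almost surely, for all large $n$, every MLE satisfies*
$$\hat v_l=0\quad(l\notin J),\qquad C^{-1}\le\hat v_l\,n^{-2(\nu_l-\nu_0)/(2\nu_0+p)}\le C\quad(l\in J).$$

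No penalty or threshold is involved, and the zeros are exact. In particular, the least smooth component is discarded whenever $\nu_2<\nu_0$.

The mechanism is convexity. After rescaling, the ratio of the fitted spectrum to the true one is a convex function of log frequency, so it crosses one at most twice. As a result, the limiting likelihood is improved by adding any smoothness that lies between two active ones, and worsened by adding any that lies outside them.

**Corollary 1.** *Let $\nu_j<\nu_0<\nu_{j+1}$ and $\Delta=\nu_{j+1}-\nu_j$. Almost surely, for large $n$,*
$$\hat w_j=1-\hat w_{j+1}\asymp n^{-2\Delta/(2\nu_0+p)},\qquad \frac{\Delta\log n}{\log(1/\hat w_j)}-\frac p2=\nu_0+O\Big(\frac1{\log n}\Big).$$

The fitted weights can therefore be interpreted. Their support brackets $\nu_0$, and the smaller weight determines it in the limit. The largest weight is a poor guide, since $\hat w_{j+1}\to1$ however close $\nu_0$ is to $\nu_j$.

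## 4 Fitted mixtures: prediction and uncertainty

Although its weight vanishes, the rougher survivor reverses the direction in which the posterior is miscalibrated.

**Theorem 2.** *Almost surely, the limit points of $\mathrm V(\hat\theta)/\mathrm{MSE}(\hat\theta)$ lie in*

1. *a compact subset of $(1,\infty)$ if $\nu_j<\nu_0<\nu_{j+1}$ for some $j\ge1$;*
2. *a compact subset of $(0,1)$ if $\nu_0<\nu_1$.*

*In both cases the ratio is bounded.*

Part 2 includes $L=1$. Thus a single Matérn kernel that is too smooth is overconfident, and adding any component rougher than the truth makes the fit conservative.

The next result allows essentially unrestricted scales.

**Theorem 3.** *Let $\nu_1\le\nu_0\le\nu_L$. Put $\Delta=\nu_{j+1}-\nu_j$ if $\nu_j<\nu_0<\nu_{j+1}$, and $\Delta=0$ if $\nu_0\in\{\nu_1,\dots,\nu_L\}$. Let the scales range over compact intervals $\mathcal A_n$ with $\mathcal A\subset\mathcal A_n\subset[e^{-n},e^n]$. Then $\mathrm{MSE}_0\asymp n^{-2\nu_0/(2\nu_0+p)}$ and, almost surely,*
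$$\limsup_{n\to\infty}\frac{\mathrm{MSE}(\hat\theta)}{\mathrm{MSE}_0}\le1+12\Big(\frac\Delta p\Big)^4.$$

We compare this with a fixed mixture and with a single component.

**Theorem 4.** *Let $\nu_1<\nu_0\le\nu_L$, and let all scales lie in $\mathcal A$.*

1. *For fixed $\theta$ with $v_1>0$, we have $\mathbb E\,\mathrm{MSE}(\theta)/\mathrm{MSE}_0\to\infty$.*
2. *There is $\kappa>0$, depending only on $\nu_0$ and $p$, such that every deterministic sequence $\theta^{(n)}$ using only component $l$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathbb E\,\mathrm{MSE}(\theta^{(n)})}{\mathrm{MSE}_0}\ge1+\kappa\min\{1,(\nu_l-\nu_0)^2\}.$$

Suppose that $\nu_0$ lies in the middle half of a sufficiently small gap. Then the fitted mixture has a smaller limiting relative error than each of its components, even if that component is tuned with knowledge of the true kernel.

## 5 Example: Matérn $1/2+3/2+5/2$

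For the mixture studied numerically by Chen et al. (2023), our results give the following.

| True smoothness | Survivors | Weight of the roughest survivor | Posterior variance |
|---|---|---|---|
| $\nu_0<1/2$ | $1/2$ | $1$ | too small |
| $1/2<\nu_0<3/2$ | $1/2,\ 3/2$ | $\asymp n^{-2/(2\nu_0+p)}$ | conservative |
| $3/2<\nu_0<5/2$ | $3/2,\ 5/2$ | $\asymp n^{-2/(2\nu_0+p)}$ | conservative |

For every $\nu_0\in[1/2,5/2]$, the limiting error exceeds the Bayes risk by less than 15% when $p=3$, 5% when $p=4$, and 1% when $p\ge6$. For $p\le2$ the constant is crude, but the rate is still optimal.

## 6 Discussion and future work

A Matérn mixture with fixed parameters is governed by its roughest component. With fitted parameters, it imitates the missing smoothness by combining its two neighbors.

Several questions remain. First, our results use a known positive nugget and measure error at the sites. Without noise the relevant frequencies are aliased, and our convexity argument does not apply as it stands. Second, Theorems 1 and 2 require bounded scales. A Matérn kernel is a scale mixture of any smoother Matérn kernel, so we expect smoother components to reappear when the $\alpha_l$ may grow like $n^{1/(2\nu_0+p)}$. We have not proved this. Third, Theorem 1 leaves open the support when $\nu_0$ equals one of the $\nu_l$ or exceeds $\nu_L$. Finally, we have not studied how large $n$ must be for the zeros to appear.

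## References

- Aravkin, A., Burke, J., Chiuso, A. and Pillonetto, G. (2013). Convex vs nonconvex approaches for sparse estimation. arXiv:1302.6434.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.
- Castruccio, S. (2026). A general framework for identifiability and estimation of microergodic parameters. arXiv:2612.10006.
- Chen, J., Mu, W., Li, Y. and Li, D. (2023). On the identifiability and interpretability of Gaussian process models. *NeurIPS*. arXiv:2310.17023.
- Duvenaud, D., Lloyd, J., Grosse, R., Tenenbaum, J. and Ghahramani, Z. (2013). Structure discovery in nonparametric regression through compositional kernel search. *ICML*.
- Kac, M., Murdock, W. and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.* 2.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Karvonen, T. and Bachoc, F. Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification. arXiv:2110.02810.
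- Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.
- Schaback, R. (2018). Superconvergence of kernel-based interpolation. *J. Approx. Theory* 235.
- Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. arXiv:1504.07972.
- Stein, M. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.* 21.
- Stein, M. (1999). *Interpolation of Spatial Data*. Springer.
- Szabó, B., van der Vaart, A. and van Zanten, H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.
- Tomioka, R. and Suzuki, T. (2010). Regularization strategies and empirical Bayesian learning for MKL. arXiv:1011.3090.
- Utreras, F. (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* 52.
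- Verma, A. and Engelhardt, B. (2020). A robust nonlinear low-dimensional manifold for single cell RNA-seq data. *BMC Bioinformatics* 21.

---

# Appendix

## A Notation and preliminary lemmas

Dividing the data by $\tau$, we take $\tau=1$. Let $K_0$ be the true kernel matrix, $\Sigma_0=I+K_0$ and $\ell_0=\log\det\Sigma_0+y^\top\Sigma_0^{-1}y$. Write $y=\Sigma_0^{1/2}z$, where $z$ is standard normal. Matrix inequalities are in the positive semidefinite order, and constants $C$ do not depend on $n$. All limit statements also hold along subsequences.

### A.1 Rescaling

For $0\le l\le L$, put $s_l=\nu_l+p/2$ and $a_l=2s_l/p>1$. Let $s_*=\min(s_0,s_1)$, and fix an integer $k>s_L$. In all our theorems $s_0\le s_L$. With $V_p$ the volume of the unit ball, define
$$B=((2\pi)^pb_0n)^{1/(2s_0)},\qquad N=V_p(B/2\pi)^p,\qquad d\mu=d\xi/V_p.$$
Thus $B$ is the frequency at which the signal falls to the noise level, and $N$ counts the modes below it. Under $\mu$, the variable $t=|\xi|^p$ has Lebesgue measure on $(0,\infty)$. We write
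$$\langle\xi\rangle=(1+|\xi|^2)^{1/2},\qquad[\xi]=(B^{-2}+|\xi|^2)^{1/2}.$$

Let $e_\xi\in\mathbb C^n$ be the vector of values of $e^{iB\xi\cdot x}$ at the sites. For even $\varphi\in L^1(\mu)$, set
$$T\varphi=\frac Nn\int\varphi(\xi)\,e_\xi e_\xi^*\,d\mu.$$
The map $T$ is linear and order preserving, and $\operatorname{tr}T\varphi=N\int\varphi\,d\mu$. A kernel with spectral density $S$ has matrix $T\varphi$ with $\varphi(\xi)=(2\pi)^pnS(B\xi)$.

In particular $K_0=T\rho_0$, where $\rho_0\le C[\xi]^{-2s_0}$ and $\rho_0\to r_0:=t^{-a_0}$. Likewise $K_\theta=T\rho$, where
$$\rho=\sum_{l=1}^Lc_l\varphi_l,\qquad\varphi_l=\Big(\frac{\alpha_l^2}{B^2}+|\xi|^2\Big)^{-s_l},\qquad c_l=\frac{C_{\nu_l}}{b_0}v_l\alpha_l^{2\nu_l}B^{2(\nu_0-\nu_l)}.\tag{1}$$
For scales in $\mathcal A$, we have $\varphi_l\asymp[\xi]^{-2s_l}$ and $\varphi_l\to t^{-a_l}$.

Call a sequence of even functions *admissible* if it converges almost everywhere and lies between $0$ and $C([\xi]^{-2s_*}+[\xi]^{-2s_L})$. For $A\ge0$, put $\Lambda(A)=\log\det(I+A)$. This function is monotone, subadditive and at most $\operatorname{tr}A$.

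### A.2 Determinants and traces

The first lemma adapts the moment method of Kac, Murdock and Szegő (1953) to scattered sites and unbounded symbols.

**Lemma 1.**

*(a) $\|T\langle\xi\rangle^{-2s_*}\|\le C$.*

*(b) If $\psi_n$ is admissible with limit $\psi$, then $N^{-1}\Lambda(T\psi_n)\to\int\log(1+\psi)\,d\mu$.*

*(c) If the scales lie in $\mathcal A$ and some $c_l\to\infty$, then the number of eigenvalues of $\Sigma_\theta$ above $4$, divided by $N$, tends to infinity.*

*Proof.* Put $\check\varphi(u)=(2\pi)^{-p}\int\varphi(\xi)e^{i\xi\cdot u}d\xi$. The entries of $T\varphi$ are $(B^p/n)\check\varphi(Bx_i-Bx_{i'})$. By Definition 2, the measure $(B^p/n)\sum_i\delta_{Bx_i}$ gives mass at most $C$ to every unit cube. When recentered at points of $B\Omega$ whose distance to the boundary tends to infinity, it converges vaguely to Lebesgue measure.

For $\varphi=\langle\xi\rangle^{-2s_*}$, the function $\check\varphi$ is a Matérn kernel, so it is bounded and decays exponentially. The absolute row sums of $T\varphi$ are therefore bounded, which proves (a).

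Now let $\varphi\in C_c^\infty$ be even and nonnegative. Each diagonal entry of $(n/B^p)(T\varphi)^m$ is an $(m-1)$-fold integral of a rapidly decreasing function against the recentered measure. These entries are bounded. They converge uniformly to $\check\varphi^{*m}(0)=(2\pi)^{-p}\int\varphi^md\xi$ over the sites at distance at least $B^{-1/2}$ from $\partial\Omega$, and only $o(n)$ sites are closer. Hence $N^{-1}\operatorname{tr}(T\varphi)^m\to\int\varphi^md\mu$. By (a) and polynomial approximation,
$$N^{-1}\operatorname{tr}g(T\varphi)\to\int g(\varphi)\,d\mu\quad\text{whenever }g(u)/u\text{ is continuous on }[0,\infty).\tag{2}$$

For (c), fix $M$ and take $\varphi=4$ on $\{t\le M\}$. Eventually $\rho\ge\varphi$. Apply (2) with $0\le g\le1$, $g=0$ on $[0,3]$ and $g(4)=1$. This gives at least $(M-o(1))N$ eigenvalues of $\Sigma_\theta$ above $4$.

For (b), the properties of $\Lambda$ give $|\Lambda(T\varphi)-\Lambda(T\varphi')|\le N\|\varphi-\varphi'\|_{L^1(\mu)}$ for $\varphi,\varphi'\ge0$. Together with (2), this proves (b) for $\psi_n1_{|\xi|>\eta}$, which converges in $L^1$. By monotonicity and subadditivity, it remains to show that $A=T(\psi_n1_{|\xi|\le\eta})$ satisfies $\limsup_n\Lambda(A)/N\to0$ as $\eta\to0$.

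Divide $\Omega$ into $m^p$ equal cubes. Let $P$ be the orthogonal projection onto the vectors given on each cube by a polynomial of degree less than $k$. Its rank is at most $C_1m^p$, and Taylor's formula gives $\|(I-P)e_\xi\|^2\le Cn\min\{1,(B|\xi|/m)^{2k}\}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ therefore satisfy
$$\sum_{i>C_1m^p}\lambda_i\le\operatorname{tr}((I-P)A)\le CN\int_{|\xi|\le\eta}|\xi|^{-2s_L}\min\{1,(B|\xi|/m)^{2k}\}\,d\mu.\tag{3}$$
The right side is at most $CN(m/B)^{p-2s_L}$, and $\operatorname{tr}A\le CN^{a_L}$. Varying $m$, we obtain $\lambda_i\le C(N/i)^{a_L}$ for all $i$, uniformly in $\eta\le1$. Using (3) once more with $m=\lceil\epsilon B\rceil$ gives
$$\limsup_n\frac{\Lambda(A)}N\le\int_0^{C\epsilon^p}\log(1+Ct^{-a_L})\,dt+C\epsilon^{-2k}\eta^p.$$
Let $\eta\to0$ and then $\epsilon\to0$. ∎

Given an admissible sequence $\rho$, call an admissible sequence $\psi_n$ *dominated* if $\psi_n\le C(\rho+\langle\xi\rangle^{-2s_*})$. By Lemma 1(a), this implies $T\psi_n\le C\Sigma$, where $\Sigma=I+T\rho$.

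The sequence $\rho$ is dominated, and so is any admissible sequence restricted to $|\xi|>\eta$. For $\rho$ as in (1), the true symbol $\rho_0$ is dominated whenever some $c_l$ with $\nu_l\ge\nu_0$ is bounded away from zero.

**Lemma 2.** *Let $\rho\to r$ be admissible, and let $\psi_n\to\psi$ and $\psi_n'\to\psi'$ be dominated. Then*
$$\frac1N\operatorname{tr}(\Sigma^{-1}T\psi_n)\to\int\frac{\psi}{1+r}\,d\mu,\qquad\frac1N\operatorname{tr}(\Sigma^{-1}T\psi_n\,\Sigma^{-1}T\psi_n')\to\int\frac{\psi\psi'}{(1+r)^2}\,d\mu.$$

*Proof.* The matrix $A=\Sigma^{-1/2}(T\psi_n)\Sigma^{-1/2}$ satisfies $0\le A\le CI$. The function $g=\psi/(1+r)$ is bounded and integrable. For $u>0$, Lemma 1(b) gives
$$N^{-1}\Lambda(uA)=N^{-1}\{\Lambda(T(\rho+u\psi_n))-\Lambda(T\rho)\}\to\int\log(1+ug)\,d\mu.$$
Taking $u=1$ shows that $\operatorname{tr}A=O(N)$. Consequently $\Lambda(uA)=u\operatorname{tr}A-\frac12u^2\operatorname{tr}A^2+O(u^3N)$. Letting $n\to\infty$ and then $u\to0$ gives first $\operatorname{tr}A/N\to\int g\,d\mu$ and then $\operatorname{tr}A^2/N\to\int g^2d\mu$. The mixed formula follows by applying this to $\psi_n+\psi_n'$. ∎

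### A.3 Reduction to a finite parameter set

Almost surely $\|y\|^2+\|f\|^2\le n^2$ for large $n$. Since $\log(1+\hat v_l)\le\ell(\hat\theta)\le\|y\|^2$, we then have $\hat v_l\le e^{n^2}$.

Put $\vartheta=n^{-a_L-5}$. Round each $\alpha_l$, and each $v_l\in[\vartheta/n,e^{n^2}]$, down to a geometric grid of ratio $1+\vartheta$ that starts at the left end of its range. Round smaller $v_l$ to zero. The resulting set $\Theta_n$ has at most $n^C$ elements, also for the intervals $\mathcal A_n$ of Theorem 3.

The logarithm of a Matérn spectral density is uniformly Lipschitz in $\log\alpha$. Hence the rounded matrix lies between $(1\pm C\vartheta)\Sigma_\theta$, and its inverse differs from $\Sigma_\theta^{-1}$ by $O(\vartheta)$ in norm. Rounding therefore changes $\ell$, $n\,\mathrm{MSE}$ and $n\mathrm V$ by $o(1)$.

For scales in $\mathcal A$, rounding changes $c_l$ by $o(1+c_l)$. Since $\|T\varphi_l\|\le Cn^{a_L}$, it also changes the score
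$$\frac{\partial\ell}{\partial c_l}=U(\varphi_l),\qquad U(\varphi):=\operatorname{tr}(\Sigma_\theta^{-1}T\varphi)-y^\top\Sigma_\theta^{-1}(T\varphi)\Sigma_\theta^{-1}y,\tag{4}$$
by $o(1)$. **From now on, $\theta_n\in\Theta_n$ denotes the rounding of an arbitrary MLE.**

We use two consequences of the union bound and the Borel–Cantelli lemma. Each holds almost surely, for all large $n$, simultaneously over $\theta\in\Theta_n$. First, if $\mathbb Ee^{Z_\theta}\le1$ for every $\theta$, then
$$Z_\theta\le C\log n.\tag{5}$$
Second, for deterministic symmetric matrices $W_\theta$ and standard normal vectors $z$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|z^\top W_\theta z-\operatorname{tr}W_\theta|\le C\Big(\sqrt{\operatorname{tr}W_\theta^2\,\log n}+\|W_\theta\|\log n\Big).\tag{6}$$
We apply these bounds to countably many families, taking the auxiliary numbers $\lambda$ and $\eta$ below to be rational. All arguments then take place on one event of probability one.

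### A.4 The limiting criterion

Let $q_i$ be the eigenvalues of $X=\Sigma_0^{1/2}\Sigma_\theta^{-1}\Sigma_0^{1/2}$, and let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis. Then
$$\ell(\theta)-\ell_0=\sum_i\{(q_i-1)z_i^2-\log q_i\}.\tag{7}$$
For $c\in[0,\infty)^L$, define
$$r_c=\sum_lc_lt^{-a_l},\qquad d(q)=q-1-\log q,\qquad D(c)=\int_0^\infty d\Big(\frac{1+r_0}{1+r_c}\Big)dt.$$
Call $c$ *regular* if $c_l>0$ for some $l$ with $\nu_l\ge\nu_0$.

**Lemma 3.** *For each regular $c$, we have $D(c)<\infty$ and, almost surely, $\ell(\theta_n)-\ell_0\le ND(c)+o(N)$.*

*Proof.* Let $\theta$ have fixed scales in $\mathcal A$ and coefficients $c$ in (1). Then $\rho_0$ is dominated, so $q_i\le C$. By Lemmas 1 and 2, the mean of (7) is
$$\sum_id(q_i)=\operatorname{tr}(\Sigma_\theta^{-1}(T\rho_0-T\rho))+\Lambda(T\rho)-\Lambda(T\rho_0)=ND(c)+o(N),$$
where each limiting integral is finite. Moreover $\sum_i(q_i-1)^2\le C\sum_id(q_i)=O(N)$. By (6), applied to this single sequence, (7) differs from its mean by $o(N)$. Finally, $\ell(\theta_n)\le\ell(\theta)+o(1)$. ∎

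## B Proof of Theorem 1 and Corollary 1

We first solve the limiting problem. The argument uses variation diminishing (Karlin, 1968) and a gradient function, as in the theory of mixture likelihoods (Lindsay, 1983). Given $c$, write
$$r=r_c,\qquad h=\frac{r-r_0}{(1+r)^2},\qquad G(a)=\int_0^\infty t^{-a}h(t)\,dt\quad(a\ge0).$$

**Lemma 4.** *The set $\mathcal M$ of minimizers of $D$ is nonempty and compact. Each $c\in\mathcal M$ has support $J$ and satisfies $G(a_l)\in(0,\infty]$ for $l\notin J$. Moreover, $G(0)>0$ if $|J|=2$, and $G(0)<0$ if $|J|=1$.*

*Proof.* By Fatou's lemma, $D$ is lower semicontinuous and tends to infinity with $|c|$. It is finite at regular points, so $\mathcal M$ is nonempty and compact. Fix $c\in\mathcal M$. Since $D(0)=\infty$, we have $c\ne0$. Call $a_l$ *active* if $c_l>0$.

*Step 1: $c$ is regular.* Suppose that all active exponents are below $a_0$. Then $r/r_0$ increases from $0$ to $\infty$ and equals one at a single point $t_*$. Choose an active exponent $a$. For small $\epsilon>0$, the function
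$$r_\epsilon=r+\epsilon\{(t/t_*)^{-a_L}-(t/t_*)^{-a}\}$$
still has nonnegative coefficients. Choose $t_1<t_*$ with $r\le r_0/2$ on $(0,t_1)$. Put $\delta=a_L-a_0>0$, and define $t_\epsilon\to0$ by $\epsilon(t/t_*)^{-a_L}=\frac12r_0(t)(t_\epsilon/t)^\delta$. We compare the contributions to $D$ on three intervals.

- On $(t_1,\infty)$, the contribution is differentiable in $\epsilon$. Its derivative at zero is the integral of $h$ times the expression in braces. These have opposite signs, so the derivative is negative.
- On $(t_\epsilon,t_1)$, we have $r\le r_\epsilon\le r_0$, so the integrand does not increase.
- On $(0,t_\epsilon)$, we have $r_0/2\le r_\epsilon\le r_0(t_\epsilon/t)^\delta$. The new integrand is at most $1+\delta\log(t_\epsilon/t)$, whose integral is $(1+\delta)t_\epsilon$. The old integrand tends to infinity as $t\to0$, so its integral is larger for small $\epsilon$.

Thus $D$ decreases, a contradiction.

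*Step 2: first-order conditions.* Let $a'\le a''$ be the smallest and largest active exponents. By Step 1, $a''>a_0$. Hence $h>0$ near zero, and $G(a)$ is well defined in $(-\infty,\infty]$.

For $0\le a\le a''$, we have $t^{-a}\le C(1+r)$ and $(1+r)|h|\le C\min(1,t^{-2s_*/p})$, locally uniformly in $c$. So $G(a)$ is finite, and $\partial D/\partial c_l=G(a_l)$ when $a_l\le a''$. Consequently
$$G(a')=G(a'')=0,\qquad G(a_l)\ge0\quad\text{for }1\le l\le L\text{ with }a_l\le a''.\tag{8}$$

*Step 3: the case $a'>a_0$.* Here $r/r_0$ decreases from $\infty$ to $0$, so $h$ is positive before some $t_*$ and negative after it. By (8),
$$t_*^aG(a)=\int_0^\infty\{(t/t_*)^{-a}-(t/t_*)^{-a'}\}h\,dt,$$
which has the sign of $a-a'$. Now (8) forces $a''=a'=a_1$. So $\nu_0<\nu_1$, and all the assertions hold.

*Step 4: the case $a'<a_0<a''$.* Here $r/r_0$ is strictly convex in $\log t$ and tends to infinity at both ends. Since $G(a')=0$, the function $h$ is negative somewhere. Hence $h<0$ on an interval $(t_1,t_2)$, and $h>0$ outside its closure.

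Put $u=t^{a'-a''}$ and $\gamma=(a-a')/(a''-a')$, so that $t^{-a}=t^{-a'}u^\gamma$. Let $\beta_0+\beta_1u$ be the affine function that agrees with $u^\gamma$ at $t=t_1$ and $t=t_2$. By (8),
$$G(a)=\int_0^\infty t^{-a'}(u^\gamma-\beta_0-\beta_1u)\,h\,dt.$$
If $a\notin[a',a'']$, then $u^\gamma$ is strictly convex. The parenthesis then has the sign of $h$, and $G(a)>0$. If $a\in(a',a'')$, then $u^\gamma$ is strictly concave, and $G(a)<0$.

By (8), none of $a_1,\dots,a_L$ lies in $(a',a'')$. So $a'$ and $a''$ are consecutive and bracket $a_0$, and all the assertions hold. ∎

**Lemma 5.** *Almost surely, the distance from $c(\theta_n)$ to $\mathcal M$ tends to zero.*

*Proof.* We use the Rényi divergence argument of Barron and Cover (1991). For $0<\lambda<1$, put $d_\lambda(q)=\lambda^{-1}\log(1-\lambda+\lambda q)-\log q$. This function is nonnegative and decreasing on $(0,1]$, and it increases to $d(q)$ as $\lambda\downarrow0$.

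By (7), $\mathbb E\exp\{-\frac\lambda2(\ell(\theta)-\ell_0)\}=\exp\{-\frac\lambda2\sum_id_\lambda(q_i)\}$. Therefore (5), and Lemma 3 at a point of $\mathcal M$, give at $\theta=\theta_n$
$$\sum_id_\lambda(q_i)\le N\min D+o(N).\tag{9}$$

Suppose that some $c_l(\theta_n)\to\infty$ along a subsequence. The matrix $\Sigma_0$ has at most $\Lambda(K_0)/\log2=O(N)$ eigenvalues above $2$. By Lemma 1(c), there is then a subspace on which $\Sigma_0\le\Sigma_{\theta_n}/2$ as quadratic forms, and whose dimension divided by $N$ tends to infinity. At least that many $q_i$ are at most $1/2$, contradicting (9). So $c(\theta_n)$ is bounded.

Now let $c(\theta_n)\to c$ along a subsequence. We have
$$\lambda\sum_id_\lambda(q_i)=\Lambda\big(T((1-\lambda)\rho+\lambda\rho_0)\big)-(1-\lambda)\Lambda(T\rho)-\lambda\Lambda(T\rho_0).$$
Lemma 1(b) and (9) yield $\int d_\lambda((1+r_0)/(1+r_c))\,dt\le\min D$. Letting $\lambda\downarrow0$ shows that $c\in\mathcal M$. ∎

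This shows that the coefficients outside $J$ tend to zero. To prove that they equal zero, we need the sign of the score. For a very smooth component, the score is governed by the lowest frequencies, which Lemma 2 does not cover. The next lemma controls them. It is a superconvergence estimate, in the sense of Schaback (2018), for plane waves.

**Lemma 6.** *Suppose that the scales lie in $\mathcal A$, that $c$ is bounded, and that $c_m$ is bounded away from zero for some $m$ with $\nu_m>\nu_0$. Write $\Sigma=\Sigma_\theta$. There are $C,\gamma,\eta_0>0$ such that, for large $n$ and $[\xi]\le\eta_0$,*
$$e_\xi^*\Sigma^{-1}\Sigma_0\Sigma^{-1}e_\xi\le C[\xi]^\gamma\,e_\xi^*\Sigma^{-1}e_\xi.$$

*Proof.* Let $S$ be the spectral density of $K_\theta$. Let $H$ be its complex reproducing kernel Hilbert space on $\mathbb R^p$, with $\|u\|_H^2=(2\pi)^{-2p}\int|\hat u|^2/S$.

*Step 1: a sampling inequality* (compare Utreras, 1988). We claim that
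$$n\|u\|_{L^2(\Omega)}^2\le C\Big(\sum_i|u(x_i)|^2+\|u\|_H^2\Big),\qquad u\in H.\tag{10}$$
Split $u=u_1+u_2$ into the frequencies $|\omega|\le B$ and $|\omega|>B$. On the first set $nS(\omega)\le C(B/|\omega|)^{2k}$, and on the second $nS(\omega)\le C$. Also $\sum_i|u_2(x_i)|^2\le\|T(\rho1_{|\xi|>1})\|\,\|u_2\|_H^2$. With Lemma 1(a), these bounds give
$$nB^{-2k}\|\nabla^ku_1\|_{L^2}^2+n\|u_2\|_{L^2}^2+\sum_i|u_2(x_i)|^2\le C\|u\|_H^2.$$

Divide $\Omega$ into $\lceil B\rceil^p$ equal cubes $Q$. Since $k>p/2$, the Bramble–Hilbert lemma gives on each $Q$ a polynomial $P$ of degree less than $k$ with
$$\sup_Q|u_1-P|^2\le CB^{p-2k}\|\nabla^ku_1\|_{L^2(Q)}^2.$$
By Definition 2, $Q$ contains at most $Cn/B^p$ sites, and their rescaled empirical measure converges to Lebesgue measure uniformly in $Q$. The polynomials form a finite-dimensional space, so $n\int_Q|P|^2\le2\sum_{x_i\in Q}|P(x_i)|^2$ for large $n$. Summing over $Q$ gives
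$$n\|u_1\|_{L^2(\Omega)}^2\le C\sum_i|u_1(x_i)|^2+CnB^{-2k}\|\nabla^ku_1\|_{L^2}^2,$$
and (10) follows.

*Step 2: a variational problem.* Put $\omega=B\xi$, $R=1+|\omega|$, $e(x)=e^{i\omega\cdot x}$ and $\|u\|_\omega=S(\omega)^{1/2}\|u\|_H$. Comparing the mixture term by term gives
$$\frac{S(\omega)}{S(\omega')}\le C\Big(1+\frac{|\omega'|}R\Big)^{2k},\qquad\frac{S(\omega')}{S(\omega)}\le C(1+|\omega'-\omega|)^{2k}.$$
The first inequality implies
$$\|u\|_\omega\le C\sum_{i=0}^kR^{-i}\|\nabla^iu\|_{L^2},\qquad\|\chi e\|_\omega\le C\|\chi\|_{H^k(\mathbb R^p)}.\tag{11}$$

Let $g_*$ minimize $\|\cdot\|_\omega$ among the functions equal to $e$ on $\Omega$, and put $E=\|g_*\|_\omega$. By (11), $E\le C$. For a lower bound, fix a smooth $\chi_0$ supported in $\Omega$ with integral one. Parseval's identity, the Cauchy–Schwarz inequality and the second comparison give $1=\int g_*\chi_0\bar e\le CE$. Hence $E\asymp1$.

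Put $F=e_\xi^*\Sigma^{-1}e_\xi$. By the kernel ridge regression identity,
$$F=\min_{g\in H}\Big\{\|g\|_H^2+\sum_i|g(x_i)-e(x_i)|^2\Big\},$$
and the minimizer $g$ has residual vector $\Sigma^{-1}e_\xi$. Thus
$$S(\omega)F=\|g\|_\omega^2+S(\omega)\|\Sigma^{-1}e_\xi\|^2\le E^2.\tag{12}$$
Applying (10) to $g-g_*$ gives $\|g-e\|_{L^2(\Omega)}^2\le C/(nS(\omega))\le C[\xi]^{2s_m}\le C[\xi]$. With $\epsilon=[\xi]^{1/(2k+2)}$, this reads
$$\|g-e\|_{L^2(\Omega)}\le C\epsilon^{k+1}.\tag{13}$$

*Step 3: $E\le\|g\|_\omega+C\epsilon$.* We turn $g$ into an exact extension of $e$ by dilating and mollifying it. Take $\eta_0$ so small that $\epsilon\le1/8$. Put $\delta=\epsilon/R$ and $\beta=1-4\delta$. Fix a smooth probability density $\phi$ supported in $[-1,1]^p$, and define
$$\Psi u(x)=\int\phi(w)\,u(\beta x+\delta w)\,dw.$$
Translations preserve the norm of $H$. Since $S$ is radially decreasing, $\|u(\beta\,\cdot)\|_H\le\beta^{-p/2}\|u\|_H$. So $\|\Psi g\|_\omega\le\|g\|_\omega+C\epsilon$.

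On $\Omega_\delta=[-\frac12-\delta,\frac12+\delta]^p$, the function $\Psi u$ depends only on $u|_\Omega$, because $\beta(\frac12+\delta)+\delta\le\frac12$. Let $\zeta$ be a cutoff supported in $\Omega_\delta$, equal to one on $\Omega$, with $|\nabla^i\zeta|\le C\delta^{-i}$. Young's inequality, (11) and (13) give
$$\|\zeta\,\Psi(g-e)\|_\omega\le C\sum_{i=0}^k(R\delta)^{-i}\|g-e\|_{L^2(\Omega)}\le C\epsilon.$$

Finally, $\Psi e=be$, where $b(x)=e^{-4i\delta\omega\cdot x}\int\phi(w)e^{i\delta\omega\cdot w}dw$. Fix $\chi\in C_c^\infty$ equal to one on $\Omega$. Since $\delta|\omega|\le\epsilon$, (11) gives $\|\chi(1-b)e\|_\omega\le C\epsilon$. The function
$$\Psi g-\zeta\,\Psi(g-e)+\chi(1-b)e$$
equals $e$ on $\Omega$, which proves the claim of this step.

*Step 4: conclusion.* By (12) and Step 3, $S(\omega)\|\Sigma^{-1}e_\xi\|^2\le C\epsilon$. For small $\eta_0$, we also have $S(\omega)F\ge\|g\|_\omega^2\ge1/C$. Therefore $e_\xi^*\Sigma^{-2}e_\xi\le C\epsilon F$.

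For $0<u\le1$, separating the frequencies with $[\,\cdot\,]\le u$ from the others gives
$$\rho_0\le Cu^{2(s_m-s_0)}\rho+Cu^{-2s_0}\langle\,\cdot\,\rangle^{-2s_0}.$$
By Lemma 1(a), $\Sigma_0\le Cu^{2(s_m-s_0)}\Sigma+Cu^{-2s_0}I$. Taking $u^{2s_m}=\epsilon$ yields $e_\xi^*\Sigma^{-1}\Sigma_0\Sigma^{-1}e_\xi\le C\epsilon^{1-s_0/s_m}F$. ∎

*Proof of Theorem 1.* By Lemma 4, the coordinates in $J$ are bounded above and away from zero on $\mathcal M$. Lemma 5 and (1) then give the bounds for $l\in J$.

Suppose that $l\notin J$ and $\hat v_l>0$ for infinitely many $n$. For these $n$ the score (4) vanishes at $\hat\theta$, so $U(\varphi_l)=o(1)$ at $\theta_n$. Pass to a subsequence along which $c(\theta_n)\to c\in\mathcal M$, and write $\Sigma=\Sigma_{\theta_n}$. Then $\Sigma_0\le C\Sigma$, and Lemma 6 applies with $m=\max J$.

For $\varphi\ge0$, we have
$$U(\varphi)=\operatorname{tr}(\Sigma^{-1}T\varphi)-z^\top Wz,\qquad W=\Sigma_0^{1/2}\Sigma^{-1}(T\varphi)\Sigma^{-1}\Sigma_0^{1/2}\ge0,$$
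and $\|W\|\le C\|T\varphi\|$. If $[\xi]\le u\le\eta_0$ on the support of $\varphi$, then integrating Lemma 6 gives
$$\operatorname{tr}W\le Cu^\gamma\operatorname{tr}(\Sigma^{-1}T\varphi).\tag{14}$$
Put $\delta=p/(4s_L)<1$, fix a small $\eta>0$, and let $\varphi$ be the restriction of $\varphi_l$ to each of three regions in turn.

- *The region $|\xi|\le B^{-\delta}$.* By (6), $z^\top Wz\le C\log n\operatorname{tr}W$. Since $B^{-\delta\gamma}\log n\to0$, (14) gives $U(\varphi)\ge0$ for large $n$.
- *The region $B^{-\delta}<|\xi|\le\eta$.* Lemma 1(a) gives $\|W\|\le CB^{2\delta s_L}\le C\sqrt N$. By (6), $z^\top Wz\le2\operatorname{tr}W+C\sqrt N\log n$. For small $\eta$, (14) gives $U(\varphi)\ge-o(N)$.
- *The region $|\xi|>\eta$.* Here $\|W\|=O(1)$ and $\operatorname{tr}W=O(N)$. By (6) and Lemma 2,
$$U(\varphi)=\operatorname{tr}\big(\Sigma^{-1}(T\varphi)\Sigma^{-1}(T\rho-T\rho_0)\big)+o(N)=N\int_{\eta^p}^\infty t^{-a_l}h\,dt+o(N).$$

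As $\eta\to0$, the last integral tends to $G(a_l)\in(0,\infty]$. Hence $\liminf U(\varphi_l)/N>0$, contradicting $U(\varphi_l)=o(1)$. ∎

*Proof of Corollary 1.* By Theorem 1, eventually $\hat w_j=\hat v_j/(\hat v_j+\hat v_{j+1})\asymp n^{-2\Delta/(2\nu_0+p)}$. So $\log(1/\hat w_j)=2\Delta\log n/(2\nu_0+p)+O(1)$, and solving for $\nu_0$ gives the result. ∎

## C Proof of Theorem 2

For deterministic $\theta$, write $K=K_\theta$ and $\Sigma=\Sigma_\theta$. The error $\hat f_\theta-f$ is a centered Gaussian vector with covariance $W=(I-\Sigma^{-1})^2+\Sigma^{-1}K_0\Sigma^{-1}$. Since $I-\Sigma^{-1}=\Sigma^{-1}K$,
$$\operatorname{tr}W=\operatorname{tr}(\Sigma^{-1}K\Sigma^{-1}K)+\operatorname{tr}(\Sigma^{-1}K_0)-\operatorname{tr}(\Sigma^{-1}K_0\Sigma^{-1}K).\tag{15}$$

By Lemma 5, every subsequence has a further subsequence along which $c(\theta_n)\to c\in\mathcal M$. Along it, $\rho_0$ is dominated and $\|W\|\le C$. Lemma 2 and (6) give
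$$\frac nN\mathrm{MSE}(\hat\theta)\to\mathcal R(c):=\int_0^\infty\frac{r^2+r_0}{(1+r)^2}\,dt,\qquad\frac nN\mathrm V(\hat\theta)\to\int_0^\infty\frac r{1+r}\,dt.$$
Both limits are positive and finite. The second minus the first is $\int h\,dt=G(0)$, whose sign is given by Lemma 4. The ratio is therefore bounded, and each of its limit points lies in the stated open interval. The set of limit points is closed, so it is compact. ∎

## D Proof of Theorem 3

We first bound the distance between two posterior means by the likelihood ratio. Let $\hat f_0=(I-\Sigma_0^{-1})y$.

**Lemma 7.** *For every $\theta$ and $0<\lambda<1$,*
$$\mathbb E\exp\Big[\frac\lambda2\Big\{\frac{1-\lambda}2\|\hat f_\theta-\hat f_0\|^2-(\ell(\theta)-\ell_0)\Big\}\Big]\le1.$$

*Proof.* Put $g(q)=q-1-(q^\lambda-1)/\lambda$ and $\beta=(1+\lambda)/3$. Let $Y\sim\mathrm{Beta}(1,2)$ and $Y'\sim\mathrm{Beta}(2-\lambda,1+\lambda)$. For $q>0$ with $q\ne1$,
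$$\frac{2g(q)}{(1-\lambda)(q-1)^2}=\mathbb E(1+(q-1)Y)^{\lambda-2}=\mathbb E(1+(q-1)Y')^{-1}\ge\frac1{\beta+(1-\beta)q}.$$
The first equality is Taylor's formula. The second holds because both sides are Euler integrals for ${}_2F_1(2-\lambda,1;3;1-q)$. The last step is Jensen's inequality.

Now $\hat f_\theta-\hat f_0=\Sigma_0^{-1/2}(I-X)z$. We have $\Sigma_0\ge I$, and $\Sigma_0\ge X$ because $\Sigma_\theta\ge I$. Hence $\Sigma_0^{-1}\le(\beta I+(1-\beta)X)^{-1}$, and
$$\frac{1-\lambda}2\|\hat f_\theta-\hat f_0\|^2\le\sum_ig(q_i)z_i^2.$$
By (7), the exponent in the lemma is at most $\frac12\sum_i\{\lambda\log q_i-(q_i^\lambda-1)z_i^2\}$. The exponential of this sum has mean one. ∎

*Proof of Theorem 3.* By Lemma 2 with $\rho=\rho_0$,
$$\frac nN\mathrm{MSE}_0=\frac1N\operatorname{tr}(\Sigma_0^{-1}K_0)\to\mathcal R_0:=\int_0^\infty\frac{dt}{1+t^{a_0}}=\frac{\pi/a_0}{\sin(\pi/a_0)}>1.$$
This gives the stated order of $\mathrm{MSE}_0$.

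Fix a regular $c$. Combining Lemma 7, (5) and Lemma 3, and then letting $\lambda\downarrow0$, we obtain
$$\limsup_nN^{-1}\|\hat f_{\theta_n}-\hat f_0\|^2\le2D(c).$$
The vector $\hat f_0-f$ is independent of $y$ and has covariance $I-\Sigma_0^{-1}\le I$. By (6), its squared norm is $N\mathcal R_0+o(N)$. Conditioning on $y$ and taking a union bound over $\Theta_n$ shows that, almost surely for large $n$,
$$|\langle\hat f_{\theta_n}-\hat f_0,\hat f_0-f\rangle|\le C\sqrt{\log n}\,\|\hat f_{\theta_n}-\hat f_0\|=o(N).$$
Consequently
$$\limsup_n\frac{\mathrm{MSE}(\hat\theta)}{\mathrm{MSE}_0}\le1+\frac{2D(c)}{\mathcal R_0}\le1+2D(c).\tag{16}$$

If $\Delta=0$, choose $r_c=r_0$, so that $D(c)=0$. Otherwise put $\delta=a_{j+1}-a_j=2\Delta/p$ and choose
$$r=r_c=bt^{-a_j}+(1-b)t^{-a_{j+1}},\qquad ba_j+(1-b)a_{j+1}=a_0.$$
Then $r/r_0$ is the moment generating function, evaluated at $\log t$, of a centered random variable whose range has length $\delta$. Jensen's inequality and Hoeffding's lemma give
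$$0\le\log(r/r_0)\le\delta^2\log^2t/8.$$

Let $u=\log\{(1+r)/(1+r_0)\}\ge0$. The derivative of $v\mapsto\log(1+e^v)$ is at most $\min(1,e^v)$. Hence $u\le\min(1,r)\log(r/r_0)$, and $\min(1,r)\le\min(1,1/t)$. Since $d(e^{-u})\le u^2/2$,
$$D(c)\le\frac{\delta^4}{128}\Big(\int_0^1\log^4t\,dt+\int_1^\infty\frac{\log^4t}{t^2}\,dt\Big)=\frac{48\,\delta^4}{128}=6\Big(\frac\Delta p\Big)^4.$$
Substituting in (16) completes the proof. ∎

## E Proof of Theorem 4

For deterministic parameters,
$$n\,\mathbb E\,\mathrm{MSE}=\operatorname{tr}(I-\Sigma^{-1})^2+\operatorname{tr}(\Sigma^{-2}K_0).$$
If some $c_l\to\infty$, the first term divided by $N$ tends to infinity, by Lemma 1(c). This proves part 1, where $c_1\asymp B^{2(\nu_0-\nu_1)}$.

For part 2, we may therefore pass to a subsequence along which $c_l$ has a finite limit $c\ge0$. Put $r=ct^{-a_l}$. Replacing $K_0$ by $T(\rho_01_{|\xi|>\eta})$ can only decrease the risk, and the truncated symbol is dominated. Apply Lemma 2 as in (15), and let $\eta\to0$. This gives
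$$\liminf_n\frac nN\,\mathbb E\,\mathrm{MSE}\ge\int_0^\infty\frac{r^2+r_0}{(1+r)^2}\,dt=\mathcal R_0+\int_0^\infty\frac{(r-r_0)^2}{(1+r)^2(1+r_0)}\,dt.$$

On $[1,2]$, the last integrand is at least $\kappa'\min\{1,\log^2(r/r_0)\}$, where $\kappa'>0$ depends only on $a_0$. This settles the case $c=0$. For $c>0$, we have $\log(r/r_0)=\log c-(a_l-a_0)\log t$. Whatever the value of $c$, its modulus is at least $|a_l-a_0|/10$ on a subset of $[1,2]$ of measure at least $1/2$. Since $a_l-a_0=2(\nu_l-\nu_0)/p$, dividing by $\mathcal R_0$ proves part 2. ∎
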